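# Generic nonexistence of pure feedback Nash equilibria in box-constrained linear-quadratic difference games with six or more states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic difference games with at least three stages, invertible dynamics, pairwise nonparallel input directions, and upper and lower bounds on each control. We prove that, for almost all positive semidefinite state weights, no pure feedback Nash equilibrium exists. This holds in state dimension $n\ge5$ for three or more players, and $n\ge6$ for two players. Discontinuous strategies and memory do not restore existence. In higher dimension, the result extends to a class of coupled capacity and stock constraints. With box constraints, nondegenerate Gaussian noise and $n\ge5$, almost every game has no pure closed-loop Nash equilibrium from any initial state, even if subgame perfection is not required. This last statement is false for $n=4$.

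## I. Introduction

Linear-quadratic (LQ) difference games are a basic model of dynamic multi-agent decision making. Without constraints, a Riccati recursion gives a feedback Nash equilibrium whenever finitely many matrices are invertible [2]. In applications, however, actuators saturate and resources are limited.

For open-loop play, constraints are well understood. Mohapatra and Reddy [1] study generalized open-loop Nash equilibria (GOLNE) under coupled affine inequalities through a linear complementarity problem, and [3] treats the infinite horizon. The note [1] ends by raising the question of existence of generalized feedback Nash equilibria (GFNE) in the same class.

Several works compute such equilibria. Reddy and Zaccour [4] do so when the constrained controls do not enter the dynamics. Di and Lamperski [5] describe a backward recursion with piecewise affine policies. Laine et al. [6] give numerical methods for local GFNE, and observe that nonconvex value functions may obstruct existence.

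We show that, in moderate state dimension, bounds on the controls are enough to make nonexistence the generic case.

#### Contributions

We assume at least three stages, convex costs, invertible dynamics, pairwise nonparallel input directions and bounded controls (Assumption 1). All strategies are pure.

1. Under box constraints and for generic state weights, no GFNE exists if there are $N\ge3$ players and $n\ge5$ states (Theorem 1), or if $N=2$ and $n\ge6$ (Theorem 2). These thresholds do not depend on the number of controls or the size of the boxes. For $N\ge3$, even local equilibria fail.
2. Theorem 3 extends this to coupled capacity and stock constraints, under a slackness assumption and a larger bound on $n$.
3. With box constraints, nondegenerate Gaussian noise and $n\ge5$, a generic game has no Nash equilibrium in strategies based on the state history, from any initial state (Theorem 4). The number five cannot be lowered (Theorem 5).

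#### Novelty and Differences with Previous Literature

Singh and Wiszniewska-Matyszkiel [7] give a scalar constrained LQ game with no continuous symmetric feedback equilibrium, although it has discontinuous ones. Harris, Reny and Robson [8] construct a continuous game with no subgame-perfect equilibrium. These are particular examples. To our knowledge, nonexistence for almost all weights of a constrained LQ game has not been shown before.

Generic negative results of other kinds are known in continuous time. Bressan and Shen [9] show ill-posedness of Hamilton–Jacobi systems. Wang [10] obtains residual sets of terminal payoffs without equilibrium for certain parameters of a stochastic differential game. Theorem 4 contrasts with the existence of pure Markov equilibria for nondegenerate stochastic differential games under a generalized Isaacs condition [11].

That jumps in best replies can destroy pure equilibria is classical [12], and so is the fixed-point argument for upward jumps [13] used in Theorem 5. Our task is to locate, in almost every game, a state at which all candidate equilibria fail together.

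Section II describes the model, Section III contains the results, Section IV gives a scalar example, and Section V concludes.

#### Notation

A prime denotes transposition. We write $\operatorname{clip}$ for projection onto the interval of the control concerned, and $\sigma^\pm=\max(\pm\sigma,0)$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set of full measure.

## II. Dynamic Game with Coupled Constraints

We use the model of [1]. At stages $k=0,\dots,K-1$, players $i=1,\dots,N$ simultaneously choose $u_k^i\in\mathbb R^{m_i}$. The joint action is $\mathsf u_k\in\mathbb R^m$ and the state is $x_k\in\mathbb R^n$. The dynamics, constraints and costs are

$$x_{k+1}=A_kx_k+B_k\mathsf u_k,\tag{1a}$$

$$M_k^ix_k+N_k^i\mathsf u_k+r_k^i\ge0,\tag{1b}$$

$$J^i=\sum_{k=0}^K\Big(\tfrac12x_k'Q_k^ix_k+p_k^{i\prime}x_k\Big)+\tfrac12\sum_{k=0}^{K-1}\sum_{j=1}^Nu_k^{j\prime}R_k^{ij}u_k^j.\tag{1c}$$

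The following assumption holds throughout Section III.

**Assumption 1.**

(i) $N\ge2$, $K\ge3$, $Q_k^i\succeq0$ and $R_k^{ii}\succ0$.

(ii) Each $A_k$ is invertible, and any two columns of $B_k$ are linearly independent.

(iii) The constraints include $\mathsf u_k\in U_k$, where $U_k$ is a product of compact intervals of positive length.

The game is *box-constrained* if there are no further constraints. Such a game has a GOLNE from every initial state, since each cost is convex in the player's own control sequence [1], [14].

Let $X_k$ be the set of states from which the constraints at stages $k,\dots,K-1$ can be met, with $X_K=\mathbb R^n$. A joint action is *admissible* at $(k,x)$ if it satisfies (1b) for all $i$ and leads into $X_{k+1}$.

**Definition 1.** A strategy profile for the subgame $(\kappa,x)$, $x\in X_\kappa$, assigns an admissible joint action to each history of admissible actions. It is a *subgame-perfect equilibrium* (SPE) if, after every history, no player can lower his cost by an admissible change of his current action. It is a *local equilibrium* if this holds for sufficiently small changes. A *GFNE* is a profile that depends only on the stage and current state and is an SPE of every subgame.

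No continuity or measurability is imposed. To rule out a GFNE, it suffices to find one subgame without an SPE.

## III. Generalized Feedback Nash Equilibrium

### A. Regular games

Index the scalar controls by $c=1,\dots,m$. Let $o(c)$ be the owner of control $c$, numbered so that $o(j)=j$ for $j\le N$. Let $B_{k,c}$ be column $c$ of $B_k$. Put $\Phi(l,k)=A_{l-1}\cdots A_k$ and

$$P_K^i=Q_K^i,\qquad P_k^i=Q_k^i+A_k'P_{k+1}^iA_k.$$

Consider the subgame $(\kappa,x)$, with $\kappa\in\{K-3,K-2\}$. Eliminating the states gives, up to terms independent of the controls,

$$J^i=\sum_{k\ge\kappa}\sum_c\lambda_{k,c}^i(x)\,\mathsf u_{k,c}+q^i,\qquad \lambda_{k,c}^i(x)=B_{k,c}'P_{k+1}^i\Phi(k+1,\kappa)x.\tag{2}$$

Here $q^i$ is a quadratic polynomial in the controls that does not depend on $x$. We call the linear forms $\lambda_{k,c}^i$ *slopes*.

Write $u,v,w$ for the joint actions at stages $K-3,K-2,K-1$, and $\gamma_c^i,\beta_c^i,\alpha_c^i$ for their respective slopes. For an *own slope*, meaning $i=o(c)$, we omit the superscript.

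**Definition 2.** The game is *regular* if:

- **(R1)** $B_{K-1,c}'Q_K^{o(c)}\Phi(K,k+1)B_{k,d}\ne0$ for all $c,d$ and $k\in\{K-3,K-2\}$.
- **(R2)** Every list of at most $n$ slopes with distinct indices $(i,k,c)$, containing at most two for each pair $(i,k)$, is linearly independent.

**Lemma 1.**

(i) For fixed $A_k,B_k$, regularity is generic in the weights $(Q_{K-2}^i,Q_{K-1}^i,Q_K^i)_{i\le N}$.

(ii) For time-invariant data $A_k=A$, $B_k=B$, $Q_k^i=Q^i$, with $B$ fixed, regularity is generic in $(A,Q^1,\dots,Q^N)$.

*Proof.* Each of the finitely many conditions says that some polynomial does not vanish. It suffices to satisfy each condition separately, using arbitrary symmetric weights.

Let $b_1,\dots,b_r$ be independent, and let $\mathcal W$ be a subspace of dimension at most $n-r$. There is a symmetric $P$ such that $Pb_1,\dots,Pb_r$ are independent modulo $\mathcal W$. Indeed, choose an $r$-dimensional subspace $\mathcal V\subset\mathcal W^\perp$ and a linear map $\Pi:\mathbb R^n\to\mathbb R^r$ that is injective on both $\mathcal V$ and $\operatorname{span}\{b_j\}$. Take $P=\Pi'\Pi$. If $b\in\operatorname{span}\{b_j\}$ and $Pb\in\mathcal W$, then $\Pi b\perp\Pi\mathcal V=\mathbb R^r$, so $b=0$.

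(i) The case $r=1$ gives (R1). The last three matrices $P_k^i$ depend linearly and bijectively on the last three weights. Choosing them one at a time by the observation above gives (R2).

(ii) For (R1), take $A=I$. For (R2), take $\kappa=K-3$, replace $A$ by $\epsilon A$, and let $\epsilon\to0$. After rescaling, the slopes tend to rows $B_c'Q^iA^j$, $j=1,2,3$.

Group a given list into blocks $Z_jA^j$. For generic weights, each $Z_j$ has full row rank. Choose an invertible $S$ such that all maximal minors of each $Z_jS$ are nonzero, and put $A=SDS^{-1}$ with $D$ diagonal. Laplace expansion writes a maximal minor of the stacked matrix $(Z_jSD^j)_j$ as a sum of distinct monomials in the entries of $D$, with nonzero coefficients. This minor is therefore nonzero for some $D$. ∎

**Remark 1.** The proof of (i) also gives generic independence modulo any fixed space $\mathcal W$ of linear forms. The list must have at most $n-\dim\mathcal W$ members, and the columns used for each $(i,k)$ must be independent.

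We use two consequences of (2) repeatedly.

First, the marginal cost of $w_c$ to its owner is $\alpha_c(x)+O(1)$. If $|\alpha_c(x)|$ is large, then $w_c$ equals the same endpoint after every history. We call such a control *frozen*.

Second, if all last-stage controls except $w_j$ are frozen, strict convexity gives

$$w_j=\operatorname{clip}(s),\qquad s=s_0+g'u+h'v.\tag{3}$$

The term $g'u$ is absent when $\kappa=K-2$. By (R1), all entries of $g$ and $h$ are nonzero. The constant $s_0$ is a nonconstant affine function of $\alpha_j(x)$. Both consequences also hold for local equilibria.

### B. Box constraints

With three players, the saturation of one player's control can create kinks of opposite sign in the costs of two others.

**Theorem 1.** *Consider a regular box-constrained game with $N\ge3$ and $n\ge5$. There is a state $x$ such that the subgame $(K-2,x)$ has no local equilibrium, and the subgames from all nearby states have no SPE. In particular, no GFNE exists.*

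*Proof.* Use (3) with $j=3$, and write $e_i=\alpha_3^i(\xi)$ for $\xi\in\ker\alpha_3$. The forms $\alpha_3,\alpha_3^1,\alpha_3^2,\beta_1,\beta_2$ are independent. Hence the conditions

$$e_1e_2<0,\qquad \beta_i(\xi)=-\theta_ih_ie_i\ \text{ for some }\theta_i\in(0,1),\quad i=1,2,\tag{4}$$

define a nonempty open subset of $\ker\alpha_3$. By (R2), we can choose $\xi$ in this set so that $\alpha_c(\xi)\ne0$ for $c\ne3$, and

$$\beta_c(\xi)\ne0,\qquad \beta_c(\xi)+h_ce_{o(c)}\ne0\quad\text{for all }c.\tag{5}$$

Take $x=t\xi+\hat x$, with $\hat x$ fixed and $t$ large. All $w_c$ with $c\ne3$ are frozen, and $\hat x$ can be chosen to give $s_0$ any value. Up to terms he cannot affect, player $i$'s cost is

$$t\Big[\sum_{o(c)=i}\beta_c(\xi)v_c+e_i\operatorname{clip}(s_0+h'v)\Big]\tag{6}$$

plus a function of $v$ whose Lipschitz constant is independent of $t$.

Let $[\underline w,\overline w]$ be the range of $w_3$. Suppose that $v$ is a local equilibrium action, and put $s=s_0+h'v$. By (5):

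- If $s\notin[\underline w,\overline w]$, then $v$ is the vertex $v^{\rm out}$ determined by the signs of $\beta_c(\xi)$.
- If $s\in(\underline w,\overline w)$, then $v$ is the vertex $v^{\rm in}$ determined by the signs of $\beta_c(\xi)+h_ce_{o(c)}$.

Neither vertex depends on $s_0$.

Suppose that $s$ is an endpoint. A small change in $v_i$, $i\in\{1,2\}$, that moves $s$ by $\sigma$ changes the bracket in (6) by

$$e_i(\sigma^+-\theta_i\sigma)\quad\text{at }\underline w,\qquad -e_i(\sigma^-+\theta_i\sigma)\quad\text{at }\overline w.$$

Both parentheses are at least $\min(\theta_i,1-\theta_i)|\sigma|$. Since $e_1e_2<0$, one of the two players gains by moving in either direction, and at least one direction is feasible. So $s$ is not an endpoint.

Now choose $s_0$ so that $s_0+h'v^{\rm out}=\overline w$ if $h'v^{\rm in}\ge h'v^{\rm out}$, and $s_0+h'v^{\rm out}=\underline w$ otherwise. Neither vertex then lies in its required region, so there is no local equilibrium.

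Near $x$, the last-stage equilibrium is unique and continuous in $(x,v)$. A limit of first-stage equilibria at nearby states would thus be an equilibrium at $x$. By compactness, a neighborhood of $x$ has no SPE. ∎

The vertices $v^{\rm out}$ and $v^{\rm in}$ differ, so $h'v^{\rm out}\ne h'v^{\rm in}$ for generic widths of the boxes. An interval of values of $s_0$ then works, and local equilibria also fail on an open set.

For two players, we use an additional stage in place of the third player.

**Theorem 2.** *Consider a regular box-constrained game with $N=2$ and $n\ge6$. The subgame $(K-3,x)$ has no SPE for all $x$ in a nonempty open set. In particular, no GFNE exists.*

*Proof.* **Step 1: Choice of states.** By (R2), there is a vector $\xi$ at which

$$\alpha_1=\alpha_1^2=\beta_2=\gamma_2=\gamma_1=0,$$

while $\beta_2^1$ and all other own slopes are nonzero.

Use (3) with $j=1$. Reflect $w_1$ if necessary so that $h_2\beta_2^1(\xi)<0$. Further affine changes of individual controls give

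$$w_1\in[-W,0],\quad v_2\in[0,D],\quad u_2\in[0,L],\quad u_1\in[0,L_1],\qquad h_2=g_2=1,\quad g_1=-1.$$

Perturb $\xi$ slightly, keeping the first four forms zero, and rescale it so that

$$\beta_2^1(\xi)=-1,\qquad 0<\gamma_1(\xi)<1.$$

Choose $\zeta$ with $(\alpha_1,\alpha_1^2,\beta_2,\gamma_2)(\zeta)=(0,-1,\tfrac12,\tfrac14)$. We consider states within distance $1/t$ of

$$t^2\xi+t\zeta+\hat x,$$

where $\hat x$ is fixed in Step 3. Suppose that SPE exist at such states along a sequence $t\to\infty$.

**Step 2: Reduction.** All last-stage controls except $w_1$ are frozen. The terms involving $w_1$ are $O(t)$-Lipschitz in $v$, whereas the own slopes of $v_c$, $c\ne2$, have order $t^2$. So these controls are frozen too.

Player 2's continuation cost varies by $O(t)$. His controls $u_c$, $c\ne2$, are therefore within $O(1/t)$ of fixed endpoints. We hold them at their equilibrium values.

Let $u^\circ$ be the vertex of player 1's box that minimizes $\sum_{o(c)=1}\gamma_c(\xi)u_c$. For his action $u^1$, put

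$$\Gamma(u^1)=\sum_{o(c)=1}\gamma_c(\xi)(u_c-u_c^\circ),\qquad \pi(u^1)=-\sum_{o(c)=1}g_c(u_c-u_c^\circ).$$

Then $\Gamma>0$ except at $u^\circ$. Equation (3) becomes

$$s=r+v_2+o(1),\qquad r=\rho-\pi(u^1)+u_2,$$

where $\hat x$ can give $\rho$ any value. After division by $t^2$ and $t$, respectively, the relevant costs of players 1 and 2 are

$$\Gamma(u^1)-v_2+o(1),\qquad \tfrac14u_2+\tfrac12v_2-\operatorname{clip}(r+v_2)+o(1).\tag{7}$$

Let $Y(r)$ be the minimum of $\frac12v_2-\operatorname{clip}(r+v_2)$ over $[0,D]$, and let $\mathcal B(r)$ be the set of minimizers. Put $\sigma(r)=\min(D,-r)$. There is $r^*<-W$ such that

$$\mathcal B(r)=\begin{cases}\{0\},&r<r^*\text{ or }r\ge0,\\ \{0,\sigma(r)\},&r=r^*,\\ \{\sigma(r)\},&r^*<r<0.\end{cases}$$

Indeed, for $r<0$ the only candidates are $0$ and $\sigma(r)$. The advantage of the latter is negative for $r\le-W-D$, strictly increasing on $[-W-D,-W]$, and positive on $[-W,0)$.

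By (7), every limit of player 2's stage-$(K-2)$ choices lies in $\mathcal B(r)$. This holds both on the equilibrium path and after a deviation.

**Step 3: Choice of $\rho$.** Define

$$\mathcal S=\big\{\rho>0:\ \text{some }u^1\text{ has }\rho-\pi(u^1)\in(r^*,0)\text{ and }\sigma(\rho-\pi(u^1))>\Gamma(u^1)\big\}.$$

This set is bounded because $\pi$ is bounded. It is also nonempty. Raising $u_1$ by a small $\epsilon$ from $u^\circ$ gives $\pi=\epsilon$ and $\Gamma=\gamma_1(\xi)\epsilon<\epsilon$, so all small $\rho>0$ belong to $\mathcal S$. Fix

$$\rho\in\mathcal S\quad\text{with}\quad\rho+L/2>\sup\mathcal S.\tag{8}$$

**Step 4: Contradiction.** Pass to a limit $(u^1,u_2,v_2)$ of equilibrium actions. Then $v_2\in\mathcal B(r)$, and $u_2$ minimizes $\frac14u_2+Y(\rho-\pi(u^1)+u_2)$. Player 1 can deviate to $u^\circ$, so

$$\Gamma(u^1)\le v_2.\tag{9}$$

Suppose that $v_2=0$. Then $u^1=u^\circ$. Since $Y=0$ on $[0,\infty)$ and $\rho>0$, we get $u_2=0$. But $\rho\in\mathcal S$ now gives player 1 a deviation with strictly negative limiting cost, a contradiction.

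Suppose that $v_2>0$. Then $u_2=L$, since otherwise player 2 gains by raising $u_2$ and lowering $v_2$ by the same small amount. Thus

$$r=\rho+L-\pi(u^1)\in[r^*,0),\qquad \sigma(r)\ge\Gamma(u^1)>0.$$

Put $u^\theta=u^\circ+\theta(u^1-u^\circ)$ and $\theta_0=1-L/(2\pi(u^1))\in(0,1)$. Then

$$\rho+L/2-\pi(u^{\theta_0})=r,\qquad \Gamma(u^{\theta_0})<\sigma(r).$$

Taking $\theta$ slightly below $\theta_0$ shows that $\rho+L/2\in\mathcal S$. This contradicts (8). ∎

The states constructed above may be far from the origin. The next result draws consequences for prescribed initial states.

**Corollary 1.** *Consider box-constrained games.*

*(i) Under the hypotheses of Theorem 1 or 2, a nonempty open set of initial states has no SPE.*

*(ii) Suppose in addition that $A,B,U$ are time-invariant, $(A,B)$ is controllable, all eigenvalues of $A$ have modulus one, and $0\in\operatorname{int}U$. Keep the data of the last three stages fixed as $K$ grows. Then each $x_0$ has no SPE for all sufficiently large $K$.*

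*(iii) Suppose, in place of those hypotheses, that (R1) holds and that $B_k$ has full column rank for $k\ge K-3$. For every $x_0$, there is a nonempty open set of linear weights $(p_{K-2}^i,p_{K-1}^i,p_K^i)_i$ for which no SPE exists.*

*Proof.* (i) Under a fixed control sequence, $x_0\mapsto x_\kappa$ is an affine bijection.

(ii) We use the standard bounded-controllability argument [15]. The convex sets $\sum_{j<k}A^jBU$ increase with $k$. If their union were not $\mathbb R^n$, some $y\ne0$ would satisfy $\sum_j|B'(A')^jy|<\infty$. Controllability would give $(A')^jy\to0$, which is impossible. The same argument for $A^{-1}$ shows that $x_0$ can be steered to zero. Hence a subgame without an SPE is reachable for all large $K$.

(iii) Fix a reachable state $x_\kappa$. The linear weights add $B_k'\bar p_{k+1}^i$ to the coefficient of $\mathsf u_k$ in $J^i$, where $\bar p_K^i=p_K^i$ and $\bar p_k^i=p_k^i+A_k'\bar p_{k+1}^i$. These added coefficients are independent linear forms in the weights. The proofs above use $x$ only through its slopes, so they apply with the weights in the role of $x$. ∎

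Part (iii) includes strongly monotone games, potential games and arbitrarily weakly coupled games, provided they satisfy its two hypotheses.

### C. Coupled constraints

Some restriction on coupled constraints is necessary. If there is always an admissible action from which no player can move alone, choosing it is trivially a GFNE. We treat the two kinds of constraints found in the network-flow model of [1].

**Assumption 2.** For $k\ge K-3$, the matrix $B_k$ has full column rank and $U_k=[0,\bar{\mathsf u}_k]$. Every further constraint is of one of two kinds.

(i) *Capacity constraints* have the form $a'\mathsf u_k\le b$ with $a\ge0$. They hold strictly at every point of $U_k$ that has at most two nonzero entries, both among controls $1,\dots,N$.

(ii) *Stock constraints* are rows of (1b) with a nonzero state coefficient $\mu'$. The corresponding forms $\mu'\Phi(k,K-3)x$ are all positive at some common point $x^\circ$. Let $d$ be the dimension of their span.

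**Theorem 3.** *Let Assumption 2 hold, with $n\ge3m+d+2$. For generic weights $(Q_{K-2}^i,Q_{K-1}^i,Q_K^i)_i$, no GFNE exists.*

*Proof.* For $N\ge3$, take the own slopes of the last two stages and the forms $\alpha_3^i$, $i\ne3$. For $N=2$, take the own slopes of the last three stages and $\alpha_1^2,\beta_2^1$. Each list has at most $3m+2$ members. By Remark 1, it is generically independent modulo the stock forms.

We can therefore choose $\xi$ as in Theorem 1 or 2, with three additional properties:

- All stock forms are positive at $\xi$.
- If $N\ge3$, then $e_i=0$ for $i\ge3$.
- Every own slope equals a large constant $\Lambda>0$, except those of the distinguished controls. These are $v_1,v_2,w_3$ for $N\ge3$, and $u_1,u_2,v_2,w_1$ for $N=2$.

For large $t$, the stock constraints hold throughout the boxes, and the initial state lies in $X_\kappa$. Lowering a control is always admissible. Hence all undistinguished controls vanish at stages $K-1$ and $K-2$. The distinguished controls then range over their full intervals, by Assumption 2(i). For $N\ge3$, the proof of Theorem 1 now applies.

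For $N=2$, it remains to check admissibility at stage $K-3$. Player 2's undistinguished controls are $O(1/t)$. So the deviation to $u^\circ$ is admissible, and (9) holds. Every action of player 1 used in Step 4 has $\Gamma\le D$ in the limit. Its undistinguished entries are thus at most $D/\Lambda+o(1)$. For large $\Lambda$, all profiles used there satisfy the capacity constraints, and the same contradiction follows. ∎

The conclusion persists if a deviating player need respect only his own constraints, since the deviations used remain available.

### D. Gaussian disturbances

Noise smooths the kinks used above, so one might expect it to restore existence. Consider a box-constrained game with

$$x_{k+1}=A_kx_k+B_k\mathsf u_k+\eta_k,\tag{10}$$

where the $\eta_k$ are independent centered Gaussian vectors with positive definite covariances. A *closed-loop strategy* is a sequence of Borel functions of the state history $(x_0,\dots,x_k)$. Players minimize expected costs.

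We first analyze a family of games on the unit square.

**Lemma 2.** *Let $\ell_1,\ell_2$ be linear forms in $(r,s)$ whose four coefficients are nonzero, and let $\varepsilon$ be the sign of their product. One can add constants to $\ell_1,\ell_2$ and choose $\tau_1,\tau_2\in\{\pm1\}$ with the following property.*

*Along any sequence $T\to\infty$, let player 1 choose $r\in[0,1]$ and player 2 choose $s\in[0,1]$, with respective costs*

$$\tau_1r-e^{T(\ell_2+o(1))}+o(1),\qquad \tau_2s+\varepsilon e^{T(\ell_1+o(1))}+o(1),\tag{11}$$

*where the errors are uniform. Then only finitely many of these games have a pure equilibrium.*

*Proof.* Write $\propto$ for equality up to a positive factor. After reflecting coordinates, take

$$\ell_1\propto2\delta-s-\mu r,$$

with $\mu>0$ and $\delta>0$ small. If $\varepsilon=-1$, the statement is symmetric in the players. We may then also assume that $\ell_2$ increases in $r$.

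Three cases remain, with $\nu>0$ determined by the coefficients of $\ell_2$. In each, suppose that $(r,s)$ is a limit of equilibria. An exponential in (11) tends to zero where its form is negative, and to infinity where it is positive.

*Case 1: $\varepsilon=-1$.* Take $\ell_2\propto3\delta-s-\nu(1-r)$ and $(\tau_1,\tau_2)=(1,-1)$. The sets $\{\ell_1\ge0\}$ and $\{\ell_2\ge0\}$ are small disjoint triangles at $(0,0)$ and $(1,0)$.

If $\ell_1(r,s)\ge0$, then $\ell_2(r,s)<0<\ell_2(1,s)$, and player 1 deviates. Otherwise, player 2's optimality gives $s=1$, and then player 1's gives $r=0$. Player 2 now deviates to $0$, since $\ell_1(0,0)>0$.

*Case 2: $\varepsilon=1$ and $\ell_2$ is decreasing.* Take $\ell_2\propto\delta_1-s-\nu r$ and $(\tau_1,\tau_2)=(-1,1)$. Choose $\delta_1>0$ so small that $\ell_2\ge0$ implies $\ell_1>0$ on the square.

Player 2 can keep his cost bounded by choosing $1$, so $\ell_1(r,s)\le0$. Hence $\ell_2(r,s)<0$, which gives $r=1$ and then $s=0$. Player 1 now deviates to $0$, since $\ell_2(0,0)>0$.

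*Case 3: $\varepsilon=1$ and $\ell_2$ is increasing.* Take $\ell_2\propto s-\delta-\nu(1-r)$ and $(\tau_1,\tau_2)=(1,1)$. Player 2 can choose $3\delta$, so $s\le3\delta$ and $\ell_1(r,s)\le0$.

If $r>2\delta/\mu$, then $s=0$. Hence $\ell_2(r,s)<0$, and player 1 prefers $0$.

If $r\le2\delta/\mu$, then $\ell_2(r,s)<0$ for small $\delta$, so $r=0$. Now $\ell_1(0,s)\le0$ gives $s\ge2\delta$. Thus $\ell_2(1,s)>0$, and player 1 deviates to $1$. ∎

**Theorem 4.** *A regular box-constrained game with dynamics (10) and $n\ge5$ has no Nash equilibrium in pure closed-loop strategies, from any initial state.*

*Proof.* **Step 1: Reduction to two stages.** Suppose that an equilibrium exists. Under every strategy profile, $(x_1,\dots,x_k)$ has a strictly positive density.

At the last stage, each player's best reply is unique and continuous in the state and the other actions. Using it is a permissible deviation. So the prescribed actions form a last-stage equilibrium after almost every history.

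By Fubini's theorem, for almost every history through $x_{K-2}$, this holds for almost every $x_{K-1}$. It therefore holds almost surely after each choice of $v$.

Given the prescribed last-stage strategies, the conditional expected costs are continuous in $v$, by Gaussian convolution. For each action in a countable dense set, the histories at which switching to it is profitable form a null set. Otherwise, the player could switch on exactly those histories and gain. Thus the prescribed $v$ is a stage equilibrium after almost every history.

Since $K\ge3$, the state $x_{K-2}$ lies in any given ball with positive probability. It remains to find a ball of states at which no such stage equilibrium exists, for any Borel selection of last-stage equilibria.

**Step 2: Choice of states.** Take $\kappa=K-2$. Formula (2) still holds, with $q^i$ also affine in the noise. By (R2), choose $\xi$ at which

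$$\alpha_1=\alpha_2=\beta_1=\beta_2=0,$$

while $\alpha_2^1,\alpha_1^2$ and all other own slopes of these two stages are nonzero.

Normalize $v_1,v_2,w_1,w_2$ to range over $[0,1]$. Let $\varepsilon$ be the sign of

$$\prod_{j,l\in\{1,2\}}\frac{\partial^2q^j}{\partial w_j\,\partial v_l}.$$

It is nonzero by (R1), and reflections of controls do not change it. Orient $w_1,w_2$ so that $\alpha_2^1(\xi)<0$ and $\varepsilon\alpha_1^2(\xi)>0$.

Given $x_{K-1}$, the expected marginal cost of $w_c$ to its owner is

$$\alpha_c(x)+\alpha_c(A_{K-2}^{-1}\eta_{K-2})+\text{an affine function of }(v,w).\tag{12}$$

For $j=1,2$, let $Z_j$ be the negative of the noise term in (12), normalized to unit variance. Since $\alpha_1,\alpha_2$ are independent forms, $Z_1,Z_2$ have correlation $\varrho\in(-1,1)$.

Suppose that the controls $w_c$, $c\ge3$, are at the endpoints favored by $\alpha_c(\xi)$, and that $w_{3-j}=0$. Then $w_j$ equals

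$$\tilde w_j=\operatorname{clip}\big(\varsigma_j(Z_j-T+\ell_j(v))\big),\tag{13}$$

where $\varsigma_j>0$ is fixed and $\ell_j$ is affine with a fixed linear part. For any $T$, its constant term can be prescribed through $\alpha_j(x)$.

Restrict $\ell_1,\ell_2$ to the face on which each $v_c$, $c\ge3$, is at the endpoint favored by $\beta_c(\xi)$. Choose their constants, and $\tau_1,\tau_2$, by Lemma 2. Let $\hat x_T=O(T)$ realize these constants in (13). Choose $\zeta$ with $\alpha_j(\zeta)=0$ and $\beta_j(\zeta)=\tau_j$ for $j=1,2$. Consider states within distance $1/T$ of

$$e^{T^2}\xi+e^{T^2/2}\zeta+\hat x_T.\tag{14}$$

This perturbation changes $\ell_j$ by only $O(1/T)$.

**Step 3: Estimates.** All estimates below are uniform in the state, in $v$, and in the last-stage selection. Gaussian tail bounds give

$$\mathbb E\tilde w_j=\exp\big(-T^2/2+T\ell_j(v)+O(\log T)\big).\tag{15}$$

By (12), all $w_c$ with $c\ge3$ are at their favored endpoints outside an event of probability at most $\exp(-c_0e^{2T^2})$, for some $c_0>0$. Moreover, for a constant $C$, either of $w_j>0$ and $\tilde w_j>0$ implies $Z_j\ge T-C$.

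Outside the exceptional event, $w_j\ne\tilde w_j$ requires $w_{3-j}>0$, and also $w_j>0$ or $\tilde w_j>0$. It therefore requires $Z_1,Z_2\ge T-C$. This has probability at most

$$\mathbb P(Z_1+Z_2\ge2T-2C)\le\exp\big(-T^2/(1+\varrho)+O(T)\big).$$

Since $\varrho<1$, this is negligible compared with (15). Thus (15) also holds for $\mathbb Ew_j$.

Suppose that stage equilibria exist along a sequence $T\to\infty$. The expected terms involving $w$ vary with $v$ by at most $e^{T^2/2+O(T)}$. The own slopes of $v_c$, $c\ge3$, have order $e^{T^2}$. These controls therefore converge to their favored endpoints.

Hold them at their equilibrium values. Divide the costs of players 1 and 2 by $e^{T^2/2}$, and discard terms they cannot affect. By (2), (14) and (15), the resulting games in $(r,s)=(v_1,v_2)$ have costs (11). This contradicts Lemma 2. So, for large $T$, the ball around (14) has the property required in Step 1. ∎

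The dimension in Theorem 4 is optimal.

**Theorem 5.** *There is a system with $n=4$, $N=m=2$ and $K=3$, satisfying Assumption 1, with the following property. For a nonempty open set of state weights, the box-constrained game with dynamics (10) has a pure closed-loop Nash equilibrium from every $x_0$ with $|x_0|\le1$.*

*Proof.* Take standard Gaussian noise, $p_k^i=0$, $R_k^{ii}=1$, $R_k^{ij}=0$ for $j\ne i$, and $U_k=[-\delta,\delta]^2$. Let

$$A=\begin{bmatrix}0&I_2\\I_2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_2\end{bmatrix},\qquad H=\begin{bmatrix}4&-1&1&1\\-1&4&1&1\\1&1&4&0\\1&1&0&4\end{bmatrix}.$$

Let the $Q_3^i$ range over a small neighborhood of $H$, and let the other state weights be small and positive definite. Fix these neighborhoods first, and then take $\delta$ small. All constants below are uniform over them.

*Last stage.* Write $x=x_1$, $z=x+(v,0)$ and $y=Ax_2=z+\eta$, with $\eta$ standard Gaussian. Then $x_3=y+(0,w)+\eta_2$. For $j=3-i$, define

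$$a_i(y)=(Q_3^iy)_{2+i},\qquad e_i(y)=(Q_3^iy)_{2+j},\qquad S^i=Q_3^i+AQ_2^iA.$$

The last-stage best replies are contractions, so the equilibrium $w(y)$ is unique and continuous. It satisfies $w_i=-\delta\operatorname{sgn}a_i(y)$ whenever $|a_i(y)|\ge C\delta$. Hence $a_iw_i=-\delta|a_i|+O(\delta^2)$.

*Middle stage.* Up to terms independent of $v$, player $i$'s expected cost is

$$f^i(v)=\tfrac12v_i^2+\tfrac12z'S^iz+e_i(z)\varphi_j(z)+\Psi^i(z),\qquad \varphi_j(z)=\mathbb Ew_j(z+\eta).$$

Here $\Psi^i$ collects the expectations of $a_i(y)w_i$, of $e_i(\eta)w_j$, and of the terms quadratic in $w$. By Gaussian convolution, $\varphi_j$ and the first two derivatives of $\varphi_j$ and $\Psi^i$ are $O(\delta)$, uniformly in $z$.

If $|x|\le1$, each $f^i$ is convex in $v_i$, so an equilibrium exists. Suppose that $|x|>1$. The four forms $(S^1x)_1,(S^2x)_2,a_1(x),a_2(x)$ are close to the rows of $H$. One of them therefore has modulus at least $c_0|x|$.

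If it is $(S^ix)_i$, then $\partial_if^i=(S^ix)_i+O(\delta|x|)$ has constant sign. Player $i$ has a dominant action, and an equilibrium exists.

By symmetry, it remains to treat $|a_1(x)|\ge c_0|x|$. On a ball around $z$ of radius proportional to $|x|$, the control $w_1$ is constant and $w_2$ depends only on $a_2(y)$. Gaussian tail bounds give $\nabla^2\varphi_1=O(\delta/|x|)$. They also show that $\varphi_2$ is a function of $a_2(z)$ plus a term with Hessian $O(\delta/|x|)$.

Let $h=\nabla_va_2(z)$, which is close to $(1,1)'$. Let $F^i$ be the Hessian in $v$ of $\frac12v_i^2+\frac12z'S^iz$. For some scalar function $\omega$,

$$\nabla_v^2f^2=F^2+O(\delta),\qquad \nabla_v^2f^1=F^1+\omega(v)hh'+O(\delta).$$

Both $F^i$ have positive diagonal and negative off-diagonal entries. So player 2 has a continuous nondecreasing best reply $b(v_1)$. The term $\omega hh'$ cancels when we differentiate

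$$G=\partial_2f^1-(h_2/h_1)\,\partial_1f^1$$

in $v_1$. Hence $G$ is strictly decreasing in $v_1$.

Let $\tau$ be the largest $r\in[-\delta,\delta]$ such that some best reply of player 1 to $b(r)$ is at least $r$. It exists because the set of such $r$ is closed and contains $-\delta$. Let $r^+\ge\tau$ be such a reply. If $r^+=\tau$, we have an equilibrium.

Otherwise, take $\tau_l\downarrow\tau$ with $\tau<\tau_l<r^+$. Choose best replies $r_l<\tau_l$ to $b(\tau_l)$, converging along a subsequence to a best reply $r^-\le\tau$ to $b(\tau)$. Maximality of $\tau$ gives $b(\tau_l)>b(\tau)$.

The function $f^1(r^+,\cdot)-f^1(r_l,\cdot)$ is nonpositive at $b(\tau)$ and nonnegative at $b(\tau_l)$. By the mean value theorem and passage to the limit,

$$\partial_2f^1(r^+,b(\tau))\ge\partial_2f^1(r^-,b(\tau)).$$

Optimality and $r^-<r^+$ give $\partial_1f^1(r^+,b(\tau))\le0\le\partial_1f^1(r^-,b(\tau))$. Together these inequalities contradict the strict decrease of $G$. So the middle stage has an equilibrium at every $x$.

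*First stage.* The middle-stage equilibrium correspondence has closed graph and nonempty compact values, so it has a Borel selection. Each resulting value function is a convex quadratic plus $O(\delta(1+|x|))$. After Gaussian convolution, each player's first-stage cost has second derivative at least $1-O(\delta)$ in his own action, for $|x_0|\le1$. This stage also has an equilibrium. By dynamic programming, the resulting feedback profile is a Nash equilibrium among all closed-loop strategies. ∎

## IV. Numerical Illustration

The obstruction can already occur with one state and two stages. Consider a one-relay version of the network-flow game in [1]. The battery evolves as

$$x_{k+1}=x_k-v_k^1-v_k^2\ge0,\qquad 0\le v_k^i\le a_i,\qquad (a_1,a_2)=(6,12).$$

Player $i$ maximizes

$$\sum_{k=0}^1\Big(a_iv_k^i-\tfrac12(v_k^i)^2\Big)+40x_2-\tfrac12x_2^2.$$

Let $x_0\in[49,50]$, so the battery constraint never binds. With $z_k=40-x_k$, player $i$ equivalently minimizes $\frac12\sum_k(v_k^i-a_i)^2+\frac12z_2^2$, starting from $z_0\in[-10,-9]$.

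The open-loop game has a strictly convex potential. Its unique GOLNE is

$$v_k^i=a_i-(z_0+36)/5,$$

at which no constraint is active.

Under feedback play, $z_1\in[-10,9]$, and the unique last-stage equilibrium gives the following values.

| | $z_1\le0$ | $z_1\ge0$ | Left and right slopes at $0$ |
|---|---|---|---|
| Player 1 | $(z_1+18)^2/9$ | $18+(z_1+12)^2/8$ | $4,\ 3$ |
| Player 2 | $(z_1+18)^2/9$ | $(z_1+12)^2/4$ | $4,\ 6$ |

At $z_1=0$, player 1's last flow reaches zero. His value has a concave kink there, and player 2's has a convex one. Consider a local equilibrium.

- If $z_1<0$, first-order conditions give $v_0^1>2$ and $v_0^2>8$. Hence $z_0<-10$.
- If $z_1>0$, they give $v_0^1<3$ and $v_0^2<6$. Hence $z_0>-9$.
- If $z_1=0$, player 1 gains by lowering his flow when $v_0^1>2$, and by raising it when $v_0^1<3$.

Thus no initial battery level in $[49,50]$ admits even a local feedback equilibrium.

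## V. Conclusions

Under Assumption 1, a box-constrained game always has an open-loop equilibrium, but generically has no pure feedback equilibrium once $n\ge6$. Five states suffice with three or more players. Five also suffice under Gaussian noise, where this threshold is sharp and the failure extends to all pure closed-loop Nash equilibria. In these dimensions, a condition guaranteeing a GFNE on the whole state space can hold only on a null set of state weights.

We have not determined the smallest dimension for generic nonexistence without noise. Our theorems also leave room for equilibria on a restricted region of states, for mixed equilibria, and for approximate ones. In particular, the event used in Theorem 4 may have very small probability.
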